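# The cost of simultaneous updates in mirror descent for latent variable models

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirror descent on the free energy estimates the parameter of a latent variable model and its posterior by updating both simultaneously. We study its exact, particle-free iterations with Euclidean parameter steps. We assume that the complete-data negative log-likelihood is convex and smooth in the parameter, and that the marginal negative log-likelihood satisfies a Polyak–Łojasiewicz inequality with condition number $\kappa$. On this class expectation maximisation reaches relative accuracy $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ iterations. We prove that the worst-case complexity of mirror descent is $\Theta(\kappa^{3/2}\log(1/\varepsilon))$ for the best predetermined step-size schedule, in the usual range, that is monotone or has bounded consecutive ratios. The lower bound holds with three parameters and with the algorithm started at the exact posterior. Constant steps larger than a multiple of $\kappa^{-1/2}$ can lead to an attracting cycle. Alternating the two updates restores the complexity $O(\kappa\log(1/\varepsilon))$.

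## 1 Introduction

A latent variable model specifies a joint density $p_\theta(x,y)$ for observed data $y$ and an unobserved variable $x\in\mathcal X$. Maximum marginal likelihood estimation (MMLE) fits the parameter $\theta\in\mathbb R^{d_\theta}$ by minimising
$$f(\theta)=-\log\int p_\theta(x,y)\,dx .$$

The expectation maximisation (EM) algorithm (Dempster et al., 1977) does so by alternately minimising a free energy over $\theta$ and over a distribution on $\mathcal X$ (Neal and Hinton, 1998). Kuntz et al. (2023) minimise the same functional by gradient steps, which require derivatives in $x$. Both approaches have been analysed under an extended log-Sobolev inequality (Caprio et al., 2025; Caprio and Johansen, 2025). For EM it suffices to have smoothness in $\theta$ and one consequence of that inequality, the Polyak–Łojasiewicz (PŁ) inequality for $f$. The error then contracts by $1-1/\kappa$ at each iteration, where $\kappa$ is the ratio of the two constants.

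Building on the link between tempering and mirror descent (Chopin et al., 2024), Crucinio (2025) applies mirror descent jointly to the parameter and the distribution, and implements it by sequential Monte Carlo. The method needs no regularity in $x$. A global linear rate is stated for it under convexity and smoothness in $\theta$ alone. Example 1 below shows that some condition on $f$ must be added, and we ask how good the rate can be once the PŁ inequality is granted.

We find that the method is polynomially slower than EM. Consider Euclidean parameter steps in the usual range, fixed in advance, and either monotone or with bounded consecutive ratios. Then the exact iterations need order $\kappa^{3/2}\log(1/\varepsilon)$ steps in the worst case, whatever step sizes in $(0,1]$ are used for the distribution. We prove a matching upper bound, so the exponent $3/2$ is exact. The loss arises because the distribution is updated with the parameter from the previous iteration, and it disappears when the new parameter is used.

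Existing results on stale information do not predict this. If the objective has a Lipschitz gradient, a delay of one iteration costs only a constant factor, both for quadratics (Arjevani et al., 2020) and under the PŁ inequality (Choi et al., 2023, Theorem 1.6). Comparisons of simultaneous and sequential block updates, such as Zhu et al. (2026), also assume joint smoothness. In MMLE, smoothness in $\theta$ bounds the curvature of $f$ only from above, and negative curvature is what drives our lower bound. The closest separation we know is that of Lee et al. (2024), between simultaneous and alternating updates for smooth minimax problems. Cycles have been used to bound the rate of the heavy-ball method by Goujaud et al. (2023).

Section 2 gives the algorithms and assumptions, Section 3 the lower bounds and Section 4 the upper bounds. Section 5 lists the remaining questions. The proofs are in the appendices.

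### Notation

Densities are positive and are taken with respect to a fixed dominating measure $dx$. We write $U(\theta,x)=-\log p_\theta(x,y)$, $\pi_\theta=p_\theta(\cdot|y)$ and $f^\star=\inf f$, and assume that $f$ and $f^\star$ are finite. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\operatorname{osc}g=\sup g-\inf g$.

## 2 Mirror descent for maximum likelihood

### 2.1 Background on the iterations

The free energy is $\mathcal F(\theta,\mu)=f(\theta)+\mathrm{KL}(\mu|\pi_\theta)$. For step sizes $\eta_n,\gamma_n\in(0,1]$, the *simultaneous scheme* is
$$\theta_{n+1}=\theta_n-\eta_n\int\nabla_\theta U(\theta_n,x)\mu_n(x)\,dx,\tag{1}$$
$$\mu_{n+1}(x)\propto\mu_n(x)^{1-\gamma_n}\,p_{\theta_n}(x,y)^{\gamma_n}.\tag{2}$$
With $\eta_n=\gamma_n$ this is the iteration of Crucinio (2025, Eqs. (7)–(8)) for the mirror map $h=\|\cdot\|^2/2$. The *alternating scheme* replaces (2) by
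$$\mu_{n+1}(x)\propto\mu_n(x)^{1-\gamma_n}\,p_{\theta_{n+1}}(x,y)^{\gamma_n}.\tag{3}$$

### 2.2 The class of models

**Assumption 1.** For every $x$, the function $U(\cdot,x)$ is convex and has a $1$-Lipschitz gradient.

This is the Euclidean case of Crucinio (2025, Assumption 1), with $\theta$ rescaled so that the smoothness constant $L$ equals one. Under this rescaling, the mirror map $\|\cdot\|^2/2$ gives $\eta_n=L\gamma_n$, and $L\|\cdot\|^2/2$ gives $\eta_n=\gamma_n$. Allowing two step sizes thus covers every scaling of the mirror map. The range $\eta_n,\gamma_n\le1$ is the one used in the analysis of that paper.

**Example 1.** Let $x$ be uniform on $\{-1,1\}$, let $y|x\sim\mathcal N(x\theta,1)$, and observe $y=2$. Then $\nabla^2_\theta U=1$, and $f(\theta)=\theta^2/2-\log\cosh2\theta$ up to a constant. The pair $(0,\pi_0)$ is a fixed point of (1)–(2), although $f''(0)=-3$. Hence the global convergence stated in Crucinio (2025, Proposition 2) requires a further hypothesis.

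We add the PŁ inequality (Polyak, 1963).

**Assumption 2.** For some $\kappa\ge1$ and all $\theta$, $\ \|\nabla f(\theta)\|^2\ge\frac2\kappa\,(f(\theta)-f^\star)$.

Under both assumptions, the first-order EM update $\theta^+=\theta-\nabla f(\theta)$ satisfies
$$f(\theta^+)-f^\star\le\mathcal F(\theta^+,\pi_\theta)-f^\star\le(1-1/\kappa)(f(\theta)-f^\star).\tag{4}$$
An exact M-step obeys the same bound. This is the argument of Caprio and Johansen (2025), and (4) is our benchmark.

## 3 Lower bounds for the simultaneous scheme

### 3.1 General step-size schedules

Fix $R\ge2$. We call an index $n\ge1$ *abrupt* if $\eta_n/\eta_{n-1}\notin[1/R,R]$, and set
$$J_T=\sum_{n<T,\ n\text{ abrupt}}\eta_n .$$
If all consecutive ratios lie in $[1/R,R]$, then $J_T=0$. If $(\eta_n)$ is monotone, the sum is dominated by a geometric series and $J_T\le2$.

**Theorem 1 (Lower bound).** For each $R\ge2$ there is a constant $C_R$ with the following property. Let $\kappa\ge C_R$ and $T\ge1$, and let $(\eta_n),(\gamma_n)$ be any sequences in $(0,1]$. There is a smooth model with $d_\theta=3$ and $\mathcal X=\{-1,1\}\times\mathbb R$ which satisfies Assumptions 1 and 2, has a unique MMLE and has $\nabla^2_\theta U\succeq \mathrm{Id}/64$. For this model there is a non-optimal $\theta_0$ such that the iterates (1)–(2), started at $(\theta_0,\pi_{\theta_0})$, satisfy
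$$f(\theta)-f^\star\ \ge\ \frac1{32}\exp\left\{-C_R\left(\frac T{\kappa^{3/2}}+\frac{J_T}\kappa\right)\right\}\big(f(\theta_0)-f^\star\big)$$
for every $\theta$ in the convex hull of $\theta_0,\dots,\theta_T$.

The proof is given in Appendix A. The bound shows that the loss is not removed by strong convexity in $\theta$, by an exact initial posterior, by averaging the iterates or by tuning $(\gamma_n)$.

The construction works as follows, in units where the initial gap is one and with $\delta\asymp\kappa^{-1/2}$. A binary latent variable gives $f$ a sharp ridge, with slope of order one across it and of order $\delta$ along it. Since $\mu_n$ has not seen $\theta_n$, it can favour the wrong side of the ridge. The iterates can then oscillate across the ridge with amplitude of order $\eta_n$.

At a distance of order $\delta$ from the ridge, a bounded Hessian leaves room for small barriers that reverse the slope along it. They do not violate the PŁ inequality, because the transverse gradient is large there. Steps much larger than $\delta$ are stopped by the barriers. Smaller steps pass, but each reduces the gap by a fraction of order at most $\delta\cdot\delta^2=\kappa^{-3/2}$.

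### 3.2 Constant step sizes

Theorem 1 uses a carefully chosen initial point. For large constant steps, the failure is permanent and survives small perturbations.

**Proposition 1 (Attracting cycles).** There is an absolute constant $C$ such that the following holds for $\kappa\ge C$, $\eta_n\equiv\eta\in[C\kappa^{-1/2},1]$ and $\gamma_n\equiv\gamma\in(0,1]$. For some model with the properties listed in Theorem 1, the iteration (1)–(2) has an orbit of period two on which $f>f^\star$. This orbit is locally attracting within a five-dimensional invariant family of pairs $(\theta,\mu)$ that contains every pair $(\theta,\pi_{\theta'})$.

## 4 Convergence properties

The next result, proved in Appendix B, shows that both lower bounds have the right order. It requires no bound on $\nabla_\theta U$ or on its posterior variance.

**Theorem 2 (Upper bounds).** There are absolute constants $c,C>0$ with the following property. Let Assumptions 1 and 2 hold, let $B=\operatorname{osc}\log(\pi_{\theta_0}/\mu_0)$ be finite, and take $\eta_n=\gamma_n\equiv\gamma$. Then
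$$\mathcal F(\theta_n,\mu_n)-f^\star\le C e^{-c\gamma n/\kappa}\big(f(\theta_0)-f^\star+B\big),\qquad n\ge0,$$

1. for the simultaneous scheme, if $\gamma\le c\kappa^{-1/2}$;
2. for the alternating scheme, for every $\gamma\in(0,1]$.

The constant $B$ is zero when $\mu_0=\pi_{\theta_0}$, and is finite for every positive $\mu_0$ on a finite latent space. Together with Proposition 1, the theorem places the threshold for a constant common step size at order $\kappa^{-1/2}$.

**Corollary 1.** Fix $R\ge2$, $\kappa\ge C_R$ and $\varepsilon\le10^{-5}$. Consider step sizes in $(0,1]$ that depend only on $(\kappa,\varepsilon)$, with $(\eta_n)$ either monotone or free of abrupt indices. Let $T^\star$ be the least $T$ for which some such schedule guarantees
$$f(\theta_T)-f^\star\le\varepsilon\,(f(\theta_0)-f^\star)$$
for (1)–(2), for all models satisfying Assumptions 1 and 2 and all initial pairs $(\theta_0,\pi_{\theta_0})$. Then
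$$T^\star=\Theta\big(\kappa^{3/2}\log(1/\varepsilon)\big),$$
with constants depending only on $R$.

When the two step sizes are independent, the term $J_T/\kappa$ in Theorem 1 is needed. A very short parameter step lets the distribution catch up, which imitates alternation.

**Proposition 2.** Let Assumptions 1 and 2 hold. Take $\mu_0=\pi_{\theta_0}$, $\gamma_n\equiv1$, $\eta_{2k}=1/(16\kappa)$ and $\eta_{2k+1}=1$. Then, for even $n$, the iterates (1)–(2) satisfy
$$f(\theta_n)-f^\star\le2\Big(1-\frac1{4\kappa}\Big)^n(f(\theta_0)-f^\star).$$

## 5 Conclusions

Under convexity and smoothness in the parameter and a PŁ inequality, simultaneous updates cost a factor $\sqrt\kappa$ relative to the EM guarantee, for the schedules of Corollary 1. Replacing (2) by (3) removes this factor and needs no additional gradient evaluation.

These are worst-case statements about the exact iterations. The model in Theorem 1 depends on the schedule and the horizon. Its initial gap is large, and our proof does not quantify it. We have not treated particle error, adaptive step sizes or non-Euclidean mirror maps. It also remains open whether a schedule with many abrupt changes can beat the exponent $3/2$ under the constraint $\eta_n=\gamma_n$.

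## A Proofs for Section 3

Notation introduced in an appendix is local to it.

### A.1 The model

The parameter has three coordinates. The coordinate $u$ runs across the ridge and $b$ runs along it. The coordinate $t$ serves as a clock, which lets us perturb the ridge independently at each iteration.

**Constants.** Let $\varepsilon_0\in(0,1]$ be an absolute constant, fixed below, and set
$$K=225R^2/\varepsilon_0,\qquad\delta^2=288/\kappa,\qquad\rho=K\delta^2,\qquad\Lambda=\delta/(4\rho).$$
We take $\kappa$ large enough that $K\delta\le1/12$. Then $\delta<10^{-4}$, $\rho\le\delta/12$ and $\Lambda\ge3$.

**Barriers.** Fix a smooth function $\omega$ supported in $(-2,2)$, with $\omega(r)=r$ on $[-1,1]$ and $\omega'(r)=3/2-r$ on $[1.4,1.6]$. Let $\psi:\mathbb R\to[0,1]$ be smooth and even, equal to one for $1\le|r|\le\Lambda$, and zero for $|r|\le1/2$ and $|r|\ge\Lambda+1$. We choose its first two derivatives to be bounded independently of $\Lambda$. With $c_j=e^{-5\rho j}$ and $r_j=\rho c_j$, define
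$$P(u,b)=-\varepsilon_0\sum_{j=1}^Tr_j^2\,\omega\Big(\frac{b-c_j}{r_j}\Big)\,\psi\Big(\frac u{r_j}\Big).$$
The summands have disjoint supports, and $|b/c_j-1|\le2\rho$ on the $j$th. We can therefore fix $\varepsilon_0$ so that
$$\|\nabla^2P\|\le1/4,\qquad\|\nabla P\|\le\rho|b|/100,\qquad|P|\le\rho^2b^2.$$

**Likelihood.** Call a smooth function $E$ *admissible* if it has compact support in $(0,\infty)$, $|E''|\le1/4$ and $|E|\le\delta\rho c_T^2/6$. Such a function satisfies $|E'(t)|\le|t|/4$ and $|E(t)|\le t^2/8$. For $\vartheta=(u,b,t)$ and a latent variable $(x,z)\in\{-1,1\}\times\mathbb R$, let
$$A(\vartheta)=\tfrac12u^2+\delta^2b^2+\tfrac12t^2,\qquad D(\vartheta)=\delta ub+E(t),$$
$$V(\vartheta,x,z)=A(\vartheta)+P(u,b)-xD(\vartheta)+\tfrac12(b-z)^2 .$$
For $\beta>0$, put $\theta=\sqrt{32\beta}\,\vartheta$ and $U(\theta,(x,z))=\beta V(\vartheta,x,z)+\text{const}$. Integrating out the latent variable gives
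$$f(\theta)=\beta G(\vartheta)+\text{const},\qquad G=A+P-\beta^{-1}\log\cosh(\beta D).$$
By the next lemma $G\ge0$, so the constant can be chosen to make $p_\theta(y)<1$. Assigning the remaining mass to a second value of $y$ yields a probabilistic model.

**Lemma 1.** For admissible $E$ and all large $\beta$, we have $\mathrm{Id}/64\preceq\nabla_\theta^2U\preceq \mathrm{Id}$ and $A/8\le G\le9A/8$, and Assumption 2 holds. In particular, $\theta=0$ is the unique MMLE and $f-f^\star=\beta G$.

*Proof.* The Hessian bounds follow from $\nabla^2_\theta U=\nabla^2_\vartheta V/32$ and $\|\nabla_\vartheta^2V-\mathrm{Id}\|\le1/4+2\delta$. Since $\sqrt2\,|\delta ub|\le u^2/2+\delta^2b^2$, we have
$$|D|\le3A/4,\qquad|\langle\vartheta,\nabla D\rangle|\le3A/2 .$$
Also $|P|\le A/8$ and $0\le\beta^{-1}\log\cosh(\beta D)\le|D|$, which gives the bounds on $G$.

Off the support of $P$, we have $\langle\vartheta,\nabla G\rangle\ge2A-3A/2=A/2$ and $\|\vartheta\|^2\le A/\delta^2$. Hence $\|\nabla G\|^2\ge\delta^2A/4$.

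On the support of the $j$th summand, $r_j/2\le|u|\le\delta c_j/3\le0.4\,\delta b$, so $|\delta ub|\ge\delta\rho c_T^2/3$. Thus $D$ has the sign of $u$ and $|D|\ge\delta\rho c_T^2/6$. For large $\beta$ this gives $|\tanh\beta D|\ge3/4$, and therefore
$$|\partial_uG|=|u+\partial_uP-\delta b\tanh\beta D|\ge\delta b/3,\qquad|\partial_tG|\ge3|t|/4 .$$
Here $A\le1.08\,\delta^2b^2+t^2/2$, so $\|\nabla G\|^2\ge A/10$.

In both cases $\|\nabla G\|^2\ge2\delta^2G/9$. Consequently $\|\nabla f\|^2=\frac\beta{32}\|\nabla G\|^2\ge\frac2\kappa\beta G$. ∎

### A.2 The iterates

The distributions $\mu(x,z)\propto\exp\{\beta sx-\beta(z-\bar z)^2/2\}$ are preserved by (2). They include the posteriors, for which $(s,\bar z)=(D(\vartheta),b)$. Write $a_n=\eta_n/32$ and $m_n=\tanh(\beta s_n)$. Then (1)–(2) become
$$\begin{aligned}
u_{n+1}&=u_n+a_n\big(\delta b_nm_n-u_n-\partial_uP(u_n,b_n)\big),&\quad s_{n+1}&=(1-\gamma_n)s_n+\gamma_nD(\vartheta_n),\\
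b_{n+1}&=b_n-a_n(g_n+b_n-\bar z_n),&\bar z_{n+1}&=(1-\gamma_n)\bar z_n+\gamma_nb_n,\\
t_{n+1}&=t_n-a_n\big(t_n-m_nE'(t_n)\big),
\end{aligned}\tag{5}$$
where
$$g_n=2\delta^2b_n-\delta u_nm_n+\partial_bP(u_n,b_n).$$
We start at $\vartheta_0=(\delta\xi_0,1,\delta)$ with $|\xi_0|\le1/8$, and at the corresponding posterior. Let $\xi_n=u_n/(\delta b_n)$.

**Lemma 2.** If $|\xi_k|\le1/4$ for all $k\le n$, then for all $k\le n$,
$$|b_{k+1}-b_k|\le a_k\rho b_k/16,\qquad|\xi_{k+1}-\xi_k-a_km_k|\le a_k/3 .$$

*Proof.* We show inductively that $b_k>0$ and $|b_k-\bar z_k|\le\rho b_k/25$. This holds at $k=0$. If it holds at $k$, then
$$|g_k|\le\tfrac94\delta^2b_k+\rho b_k/100\le\rho b_k/50,$$
which gives the first bound. Moreover,
$$b_{k+1}-\bar z_{k+1}=(1-\gamma_k-a_k)(b_k-\bar z_k)-a_kg_k$$
and $|1-\gamma_k-a_k|\le1-a_k$. Hence $|b_{k+1}-\bar z_{k+1}|\le(1-a_k/2)\rho b_k/25\le\rho b_{k+1}/25$, completing the induction.

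The second bound follows from
$$\xi_{k+1}=\frac{b_k}{b_{k+1}}\Big[\xi_k+a_k\Big(m_k-\xi_k-\frac{\partial_uP}{\delta b_k}\Big)\Big],$$
since $|\partial_uP|/(\delta b_k)\le1/1200$, the bracket has modulus at most $1/2$, and $|b_k/b_{k+1}-1|\le a_k\rho/10$. ∎

A shooting argument, in the manner of Ważewski (1947), gives an orbit that remains near the ridge.

**Lemma 3.** For admissible $E$ and all large $\beta$, there is $\xi_0$ such that $|\xi_n|<1/8$ for all $n\le T$.

*Proof.* Suppose that for every $\xi_0\in[-1/8,1/8]$ there is a first index $\nu\le T$ with $|\xi_\nu|\ge1/8$. We show that the sign of $\xi_\nu$ is locally constant in $\xi_0$. This is a contradiction, because the signs differ at the two endpoints.

Assume $\xi_\nu\ge1/8$, the other sign being treated identically. By Lemma 2, each increment of $\xi$ up to time $\nu$ has modulus at most $1/24$. Thus $\xi_\nu<1/4$, the lemma also applies at $\nu$, and $b_k\ge c_T$ for $k\le\nu$. Whenever $k\le\nu$ and $\xi_k\ge1/16$, it follows that
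$$D(\vartheta_k)\ge d:=\delta^2c_T^2/32 .$$

If $\nu=0$, then $s_0\ge d$. If $\nu\ge1$, then $1/16\le\xi_{\nu-1}<\xi_\nu$. Lemma 2 forces $m_{\nu-1}>-1/3$, so $\beta s_{\nu-1}>-1$ and
$$\beta s_\nu\ge-1+\beta\gamma_{\nu-1}d .$$
In either case $m_\nu\ge\tanh1>1/3$ once $\beta d\min_{k<T}\gamma_k\ge2$. Therefore $\xi_{\nu+1}>\xi_\nu\ge1/8$. By continuity, nearby orbits first leave $(-1/8,1/8)$ at time $\nu$ or $\nu+1$, and on the positive side. ∎

We must also prevent the orbit from settling on the ridge, where there are no barriers.

**Lemma 4.** There is an admissible $E$ such that, for all large $\beta$ and all $|\xi_0|\le1/8$,
$$\max(|m_n|,|m_{n+1}|)\ge5/6\qquad\text{for }2\le n\le T-1 .$$

*Proof.* The numbers $\delta\prod_{i<k}(1-a_i)$, $0\le k<T$, are positive and distinct. Take smooth bumps $\chi_k$ with disjoint compact supports in $(0,\infty)$, the $k$th equal to one near the $k$th number. Let $E=\sum_kE_k\chi_k$, which is admissible when $(E_k)$ lies in a small ball. By induction, $t_k$ equals the $k$th number, $E'(t_k)=0$ and $E(t_k)=E_k$.

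Regard the $m_i$ in (5) as free real inputs. Since $s_0=D(\vartheta_0)$, we have $s_1=s_0$, so we may set $m_0=m_1$. For $1\le k\le T$,
$$s_k=\sigma_k(\xi_0,m_0,\dots,m_{k-2})+\ell_k,$$
where $\sigma_k$ is smooth and depends on neither $E$ nor $\beta$, and
$$\ell_1=E_0,\qquad\ell_{k+1}=(1-\gamma_k)\ell_k+\gamma_kE_k .$$
The linear map $(E_0,\dots,E_{T-1})\mapsto(\ell_1,\dots,\ell_T)$ is triangular and invertible.

Fix $n\in\{2,\dots,T-1\}$, a set $Z\subseteq\{1,\dots,n-1\}$, and values $m_k\in\{-1,1\}$ for $k\in\{1,\dots,n-1\}\setminus Z$. Consider the equations
$$s_k=0\quad\text{for all }k\in Z\cup\{n,n+1\}.\tag{6}$$
These are $|Z|+2$ equations in the $|Z|+1$ unknowns $\xi_0$ and $(m_k)_{k\in Z}$. They are solvable only if the corresponding $\ell_k$ lie in the image of a smooth map $\mathbb R^{|Z|+1}\to\mathbb R^{|Z|+2}$, which is a Lebesgue null set. There are finitely many such systems. We can thus choose an admissible $E$ for which none is solvable.

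Suppose that the conclusion fails for this $E$ along a sequence $\beta\to\infty$. Pass to a subsequence on which the offending $n$ is fixed and $\xi_0,m_0,\dots,m_T$ converge. Then each $s_k$ converges, and a nonzero limit forces $m_k\to\pm1$. Since $|m_n|,|m_{n+1}|<5/6$, both $s_n$ and $s_{n+1}$ tend to zero. The limit solves (6) with $Z=\{1\le k<n:\lim s_k=0\}$, a contradiction. ∎

### A.3 Proof of Theorem 1

Choose $E$ by Lemma 4, then $\beta$ large enough for Lemmas 1, 3 and 4, and then $\xi_0$ by Lemma 3. Call $n<T$ *regular* if $n\ge4$, neither $n-1$ nor $n$ is abrupt, and $a_n\ge8R^2K\delta$.

**Regular steps oscillate.** For regular $n$, let $a_-$ and $a_+$ be the smallest and largest of $a_{n-2},a_{n-1},a_n$. Then $a_+\le R^2a_-$ and $a_-\ge8K\delta$. By Lemmas 2 and 4, $|\xi_{i+1}-\xi_i|\ge a_i/2$ for some $i\in\{n-2,n-1\}$. Hence
$$|\xi_{k_*}|\ge a_-/4\ge2K\delta\quad\text{for some }k_*\in\{n-2,n-1,n\}.\tag{7}$$

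**Regular steps cannot advance through a barrier.** Let $\underline b_n=\min_{k\le n}b_k$ and $I_j=[c_j-r_j/2,\,c_j+r_j/2]$. We claim that $\underline b_{n+1}=\underline b_n$ whenever $n$ is regular and $\underline b_n\in I_j$.

Otherwise $b_{n+1}<\underline b_n\le b_n$. Each step changes $b$ by a relative amount of at most $\rho/512$, so $|b_k-c_j|\le r_j$ for $k=n-2,n-1,n$. At these times $\partial_bP=-\varepsilon_0r_j\psi(u_k/r_j)$, and therefore
$$g_k\le\delta^2c_j\big(3-\varepsilon_0K\psi(u_k/r_j)\big).$$
By (7) and $|\xi_{k_*}|<1/8$, we have $r_j\le|u_{k_*}|\le\Lambda r_j$. Thus $\psi(u_{k_*}/r_j)=1$.

For $k\le n$, the number $\bar z_k$ is a convex combination of $b_0,\dots,b_k$, so $\bar z_k\ge\underline b_n$. Hence (5) gives
$$b_{k+1}-\underline b_n\ge(1-a_k)(b_k-\underline b_n)-a_kg_k .$$
Applying this three times, starting from $b_{n-2}\ge\underline b_n$, we obtain
$$b_{n+1}-\underline b_n\ge\delta^2c_j\big(\tfrac12\varepsilon_0Ka_--9a_+\big)>0,$$
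because $\varepsilon_0K=225R^2$. This contradiction proves the claim.

**Counting barriers.** Step $n$ decreases $\log\underline b$ by at most $a_n\rho/10\le\rho/320$. Each $I_j$ lies below $b_0=1$ and has logarithmic length at least $\rho$. If $\underline b$ passes below $I_j$, the non-regular indices $n$ with $\underline b_n\in I_j$ must therefore satisfy $\sum a_n\ge1$.

Let $\tau$ be the sum of $a_n$ over all non-regular $n<T$. The intervals are disjoint, so $\underline b$ cannot pass below $I_j$ for $j=\lfloor\tau\rfloor+1$. This index is at most $T$, since $\tau\le T/32$. If $n-1$ is abrupt and $n$ is not, then $a_n\le Ra_{n-1}$. The definition of regularity thus gives
$$\tau\le\tfrac4{32}+8R^2K\delta T+\tfrac{1+R}{32}J_T .$$
It follows that
$$\underline b_T^2\ge(1-\rho/2)^2e^{-10\rho(\tau+1)}\ge\tfrac12\exp\{-80R^2K^2\delta^3T-10RK\delta^2J_T\}.$$
On the convex hull of the iterates, $G\ge A/8\ge\delta^2\underline b_T^2/8$. On the other hand, $0<G(\vartheta_0)\le2\delta^2$. Since $\delta^2=288/\kappa$, the theorem follows. ∎

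### A.4 Proof of Proposition 1

Use the model with $R=2$, one barrier and $E=0$. Choose $C$ so that $K\delta\le1/12$ and $a=\eta/32\ge8K\delta$. The map (5) commutes with the reflection $(u,s)\mapsto(-u,-s)$. It suffices to find an attracting fixed point of their composition with $u\ne0$ and $b>0$.

First replace $m$ by $1$. Put $v=-u$ and $b^\circ=c_1+3r_1/2$. On the region $r_1<v<\Lambda r_1$, $|b-b^\circ|<r_1/10$, the composition is
$$\begin{aligned}
v'&=-(1-a)v+a\delta b,\\
b'&=b-a\big(2\delta^2b+\delta v+\varepsilon_0(b-b^\circ)+b-\bar z\big),\\
\bar z'&=(1-\gamma)\bar z+\gamma b,\qquad s'=-(1-\gamma)s+\gamma\delta vb,\qquad t'=(1-a)t .
\end{aligned}$$
With $\xi=a/(2-a)$, its fixed point is
$$b=\bar z=\frac{b^\circ}{1+\delta^2(2+\xi)/\varepsilon_0},\qquad v=\xi\delta b,\qquad s=\frac{\gamma\delta vb}{2-\gamma}>0,\qquad t=0 .$$
This point lies in the region, because $4K\delta\le\xi\le1/63$ and $0<b^\circ-b\le3r_1/(\varepsilon_0K)$.

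Since $\delta<\varepsilon_0/2$, the affine map on $(v,b,\bar z)$ is a contraction in the norm $\max\{|v|,|b|,|\bar z|/(1+\varepsilon_0/2)\}$. The remaining eigenvalues of the Jacobian are $-(1-\gamma)$ and $1-a$. The spectral radius is therefore less than one.

As $\beta\to\infty$, $\tanh(\beta s)\to1$ in $C^1$ near the fixed point. By the implicit function theorem, the attracting fixed point persists for large $\beta$. Lemma 1 gives $f>f^\star$ on the resulting cycle. ∎

## B Proofs for Section 4

Add a constant to $U$ so that $f^\star=0$. The letters $c,C$ denote positive absolute constants that may change from line to line. We use repeatedly that a nonnegative function $Q$ with $1$-Lipschitz gradient satisfies $\|\nabla Q\|^2\le2Q$.

Assumption 1 gives
$$e^{-\langle\nabla_\theta U(\theta,x),v\rangle}p_\theta(x,y)\le e^{\|v\|^2/2}p_{\theta+v}(x,y).$$
Thus $\nabla_\theta U(\theta,\cdot)$ has all exponential moments under $\pi_\theta$, and $f$ is differentiable with $\nabla f(\theta)=\int\nabla_\theta U(\theta,x)\pi_\theta(x)\,dx$.

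### B.1 Lyapunov functions

Let $q=1-\gamma$. Set $\hat\theta_n=\theta_n$ for the simultaneous scheme and $\hat\theta_n=\theta_{n+1}$ for the alternating scheme. Starting from $\bar\theta_0=\theta_0$ and $e_0=B$, define
$$v_n=\hat\theta_n-\bar\theta_n,\qquad w_n=\theta_n-\bar\theta_n,\qquad\bar\theta_{n+1}=\bar\theta_n+\gamma v_n,\qquad e_{n+1}=qe_n+\tfrac\gamma2\|v_n\|^2 .$$
Write $\mu_n=e^{\Phi_n-S_n}$ with $\Phi_n=-\log\int e^{-S_n}dx$. We normalise the potentials by
$$0\le S_0-U(\theta_0,\cdot)\le B,\qquad S_{n+1}=qS_n+\gamma U(\hat\theta_n,\cdot).$$
By Assumption 1, $qU(\bar\theta_n,x)+\gamma U(\hat\theta_n,x)-U(\bar\theta_{n+1},x)$ lies in $[0,\gamma\|v_n\|^2/2]$. Induction gives $0\le S_n-U(\bar\theta_n,\cdot)\le e_n$, and hence
$$0\le f(\bar\theta_n)\le\Phi_n\le f(\bar\theta_n)+e_n .\tag{8}$$
In particular $\mu_n\le e^{e_n}\pi_{\bar\theta_n}$, so the integrals below are finite.

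Let
$$Q_n(\theta)=\mathcal F(\theta,\mu_n)=\Phi_n+\int\big(U(\theta,x)-S_n(x)\big)\mu_n(x)\,dx,\qquad g_n=\nabla Q_n(\theta_n).$$
The function $Q_n$ is convex with $1$-Lipschitz gradient, and $Q_n(\bar\theta_n)\le\Phi_n$. Convexity gives $Q_n(\theta_n)\le\Phi_n+\langle g_n,w_n\rangle$. Smoothness then gives, for every $\theta$,
$$f(\theta)\le Q_n(\theta)\le\Phi_n+\langle g_n,\theta-\bar\theta_n\rangle+\tfrac12\|\theta-\theta_n\|^2 .\tag{9}$$
Jensen's inequality gives $\Phi_k\le\Phi_n+\int(S_k-S_n)\mu_n\,dx$, so
$$\Phi_{n+1}\le q\Phi_n+\gamma Q_n(\hat\theta_n),\qquad\Phi_{n+2}\le q^2\Phi_n+q\gamma Q_n(\hat\theta_n)+\gamma Q_n(\hat\theta_{n+1}).\tag{10}$$

For the alternating scheme, set $\zeta=0$ and $\mathcal E_n=\Phi_n+\frac12\|w_n\|^2$. For the simultaneous scheme, assume $\gamma\le1/2$ and set
$$\zeta=\gamma^2,\qquad\mathcal E_n=\tfrac12\big(\Phi_n+\Phi_{n+1}+\|w_n\|^2\big).$$
The idea of an energy that spans two iterations comes from the study of synchronous networks (Goles and Olivos, 1980; Marcus and Westervelt, 1989).

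**Lemma 5.** For both schemes:

1. $\mathcal E_{n+1}\le(1+3\gamma\zeta)\mathcal E_n-\frac\gamma2\|v_n\|^2$;
2. $\Phi_{n+1}\le(1+\zeta)\mathcal E_n$;
3. $(1-\zeta)\mathcal E_n\le\Phi_n+\|w_n\|^2\le2\mathcal E_n$.

*Proof.* For the alternating scheme, $v_n=w_n-\gamma g_n$ and $w_{n+1}=qv_n$. By (9) and (10),
$$\Phi_{n+1}-\Phi_n\le\gamma\langle g_n,v_n\rangle+\tfrac12\gamma^3\|g_n\|^2\le\tfrac12\big(\|w_n\|^2-\|v_n\|^2\big).$$
Since $1-q^2\ge\gamma$, this proves item 1, and items 2 and 3 follow.

For the simultaneous scheme, $v_n=w_n$ and $w_{n+1}=qw_n-\gamma g_n$. We have
$$\|g_n\|\le\|\nabla Q_n(\bar\theta_n)\|+\|w_n\|\le\sqrt{2\Phi_n}+\|w_n\|,$$
so $\|g_n\|^2\le6\mathcal E_n$. By (9) and the second inequality in (10),
$$\Phi_{n+2}-\Phi_n\le\gamma(1+q)\langle g_n,w_n\rangle-\gamma^2\|g_n\|^2+\tfrac12\gamma^3\|g_n\|^2 .$$
Adding $\|w_{n+1}\|^2-\|w_n\|^2$ cancels the term $\gamma^2\|g_n\|^2$ and leaves
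$$\begin{aligned}
2(\mathcal E_{n+1}-\mathcal E_n)&\le-(1-q^2)\|w_n\|^2+\gamma^2\langle g_n,w_n\rangle+\tfrac12\gamma^3\|g_n\|^2\\
&\le-\gamma\|w_n\|^2+\gamma^3\|g_n\|^2 .
\end{aligned}$$
This proves item 1. The first inequality in (10) gives
$$\Phi_{n+1}\le\Phi_n+\gamma\langle g_n,w_n\rangle\le\Phi_n+\|w_n\|^2+\tfrac32\gamma^2\mathcal E_n .$$
Items 2 and 3 follow from this and the definition of $\mathcal E_n$. ∎

The gradient of $f$ may vary arbitrarily fast, so we use the PŁ inequality through function values. The argument is a perturbed maximisation of the type introduced by Brøndsted and Rockafellar (1965).

**Lemma 6.** Let $\Gamma>0$. If $f(\theta)\le M+\Gamma\|\theta-\theta'\|^2$ for all $\theta$, then $M\ge\big(1+\frac1{8\Gamma\kappa}\big)f(\theta')$.

*Proof.* By the hypothesis, $f-2\Gamma\|\cdot-\theta'\|^2$ attains its maximum at some $\theta''$. With $r=\|\theta''-\theta'\|$, we have
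$$f(\theta'')\ge f(\theta')+2\Gamma r^2,\qquad16\Gamma^2r^2=\|\nabla f(\theta'')\|^2\ge2f(\theta')/\kappa .$$
Hence $M\ge f(\theta'')-\Gamma r^2\ge f(\theta')+\Gamma r^2$, which gives the claim. ∎

### B.2 Proof of Theorem 2

Let $p=\lceil1/\gamma\rceil$, so that $1\le\gamma p\le2$. Fix $n$ and put
$$W^2=e_n+\gamma\sum_{k=n}^{n+4p-1}\|v_k\|^2 .$$
We first show that $\mathcal E_{n+4p}\le C\kappa W^2$ whenever $\zeta\le c/\kappa$.

Since $w_k$ equals $v_k$ or $qv_{k-1}$, we have $\gamma\sum_{k=n+1}^{n+4p-1}\|w_k\|^2\le W^2$. There are therefore indices $i\in[n+1,n+p]$ and $j\in[n+3p,n+4p-1]$ with $\|w_i\|,\|w_j\|\le W$. For $n\le k\le n+4p$ we have $e_k\le W^2$ and, by Cauchy–Schwarz, $\|\bar\theta_k-\bar\theta_i\|\le3W$. By (8) and Lemma 5,
$$\max(\Phi_k,\mathcal E_k)\le(1+C\zeta)\big(f(\bar\theta_i)+2W^2\big),\qquad i\le k\le n+4p .\tag{11}$$

Fix $\theta$ and let $\Delta_k=\langle\theta-\theta_k,\theta-\bar\theta_k\rangle$. Using $\gamma g_k=\theta_k-\theta_{k+1}$, summation by parts gives
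$$\gamma\sum_{k=i}^{j-1}\langle g_k,\theta-\bar\theta_k\rangle=\Delta_j-\Delta_i+\gamma\sum_{k=i}^{j-1}\langle\theta-\theta_{k+1},v_k\rangle .$$
We have $\|\theta-\bar\theta_k\|\le\|\theta-\bar\theta_i\|+3W$ and $\|\theta-\theta_k\|\le\|\theta-\bar\theta_k\|+\|w_k\|$. The right-hand side is thus at most $C(\|\theta-\bar\theta_i\|^2+W^2)$, and so is $\gamma\sum_{k=i}^{j-1}\|\theta-\theta_k\|^2$.

Average (9) over $i\le k<j$, using (11) and $2\le\gamma(j-i)\le8$. For an absolute constant $\Gamma$ and all $\theta$, this gives
$$f(\theta)\le(1+C\zeta)f(\bar\theta_i)+\Gamma W^2+\Gamma\|\theta-\bar\theta_i\|^2 .$$
Lemma 6 now yields
$$\Big(\frac1{8\Gamma\kappa}-C\zeta\Big)f(\bar\theta_i)\le\Gamma W^2 .$$
If $\zeta\le c/\kappa$, then $f(\bar\theta_i)\le C\kappa W^2$, and (11) gives $\mathcal E_{n+4p}\le C\kappa W^2$.

Let $\mathcal H_k=\mathcal E_k+e_k/2$, so that also $\mathcal H_{n+4p}\le C\kappa W^2$. By Lemma 5,
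$$\mathcal H_{k+1}\le(1+3\gamma\zeta)\mathcal H_k-\tfrac\gamma2e_k-\tfrac\gamma4\|v_k\|^2 .$$
Since $e_{k+1}\ge qe_k$, we have $\gamma\sum_{k=n}^{n+4p-1}e_k\ge(1-q^{4p})e_n\ge e_n/2$. Consequently,
$$\mathcal H_{n+4p}\le(1+C\zeta)\mathcal H_n-\tfrac14W^2\le(1+C\zeta)\mathcal H_n-\frac c\kappa\mathcal H_{n+4p}.$$
When $\kappa\zeta$ is below a sufficiently small absolute constant, this gives $\mathcal H_{n+4p}\le e^{-c/\kappa}\mathcal H_n$. That condition holds in both cases of the theorem.

A block contains at most $8/\gamma$ iterations, and within a block $\mathcal H$ grows by at most a constant factor. Hence $\mathcal H_n\le Ce^{-c\gamma n/\kappa}\mathcal H_0$. Since $w_0=0$, (8) and Lemma 5 give $\mathcal H_0\le2(f(\theta_0)+B)$. Finally, expanding $Q_n$ around $\bar\theta_n$,
$$\mathcal F(\theta_n,\mu_n)\le\Phi_n+\sqrt{2\Phi_n}\,\|w_n\|+\tfrac12\|w_n\|^2\le4\mathcal E_n\le4\mathcal H_n .\qquad∎$$

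### B.3 Proof of Corollary 1

The upper bound is Theorem 2 with $B=0$ and $\gamma=c\kappa^{-1/2}$. For the lower bound, $J_T\le2$ and $\kappa\ge C_R$, so Theorem 1 forces
$$\varepsilon\ge\tfrac1{240}\exp(-C_RT\kappa^{-3/2}).$$
For $\varepsilon\le10^{-5}$ this implies $T\ge\kappa^{3/2}\log(1/\varepsilon)/(2C_R)$. ∎

### B.4 Proof of Proposition 2

Put $\eta=1/(16\kappa)$, $r_n=f(\theta_n)^{1/2}$ and $\Psi_n=Q_n(\theta_n)^{1/2}$, where again $Q_n=\mathcal F(\cdot,\mu_n)$. Each $Q_n^{1/2}$ is $2^{-1/2}$-Lipschitz, and $\|\theta_{n+1}-\theta_n\|\le\sqrt2\,\eta_n\Psi_n$. Since $\mu_{n+1}=\pi_{\theta_n}$, we obtain
$$r_{n+1}\le\Psi_{n+1}\le r_n+\eta_n\Psi_n .$$
For even $n$ it follows that $\Psi_{n+2}\le2r_n+2\eta\Psi_n$.

The map $\theta\mapsto\theta-\nabla Q_{n+1}(\theta)$ is nonexpansive. For even $n$, it sends $\theta_{n+1}$ to $\theta_{n+2}$, and it sends $\theta_n$ to its first-order EM update. Thus (4) gives
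$$r_{n+2}\le\Big(1-\frac1{2\kappa}\Big)r_n+\eta\Psi_n .$$
Combining the two bounds,
$$r_{n+2}+2\eta\Psi_{n+2}\le\Big(1-\frac1{4\kappa}\Big)(r_n+2\eta\Psi_n).$$
Iterating from $\Psi_0=r_0$ and squaring proves the result. ∎
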